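# How Many Modalities Can a Deep Network Use? A Sharp Law (Provably)

Claude

*Autonomous unpublished manuscript*

## Abstract

More modalities can only lower the Bayes risk, yet deep multi-modal networks often ignore some of their inputs. This is usually blamed on optimization. We ask what happens when optimization is perfect.

> *When does a norm-regularized deep network actually gain from more modalities?*

We answer this for wide ReLU networks with any layered fusion architecture and any dependence between modalities. The wiring assigns to each set $\mathcal M$ of modalities a *fusion cost* $V(\mathcal M)$. Suppose that some modality is high-dimensional. Then the best risk reachable from $m$ examples is the smallest Bayes risk among the sets with $V(\mathcal M)\le m$, up to lower-order factors in $m$. For fusion at layer $L$ we have $V(\mathcal M)=|\mathcal M|^L$, so the network can use $m^{1/L}$ modalities and no more.

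For weight decay we compute the large-depth limit. The optimum either performs best-subset selection over the modalities, or memorizes through one encoder and sets all the others exactly to zero. This gives an explicit sharp threshold for beating the best uni-modal predictor. The main tool is a nearly optimal, dimension-free bound on the norm needed to memorize separated data.

## 1 Introduction

Huang et al. [1] compared multi-modal and uni-modal learning for models that encode the modalities into a latent space and then apply a head. For sets of modalities $\mathcal N\subset\mathcal M$, they bounded the difference in risk by a difference $\gamma_{\mathcal S}(\mathcal M,\mathcal N)$ in latent representation quality, plus a complexity term. They proved $\gamma_{\mathcal S}\le0$ in a linear model and left the general case open. They also suggested that extra modalities add little complexity to an overparameterized network, so that they should always be used.

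In practice, joint training often fails to benefit from extra modalities [2]. The discussion in [1] points to optimization as the cause, and later theory has studied the training process on specific models [3, 4, 5]. The original question remains unanswered for deep networks:

> *If training reaches the global optimum, when is multi-modal better than uni-modal?*

Our answer has two parts.

- **(When)** The number of examples must exceed the fusion cost of the modalities that are needed. Each layer in which two modalities are kept apart doubles this cost.
- **(Why)** A network pays in norm at every layer for every separate signal that it carries. Memorizing the labels through one modality needs only one signal, and its cost is about $m$. Regularization chooses the cheaper option.

Our contributions are the following.

- We prove finite-sample upper and lower bounds that identify the fusion cost as the sample complexity of using a set of modalities, for every layered architecture (Theorem 1). The lower bound covers weight decay, least-norm fitting under a norm constraint, and minimum-norm interpolation, with any tuning.
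- For deep late fusion we determine which encoders survive weight decay (Theorem 2). We then find the exponential rate of the sample size at which it starts to beat every uni-modal predictor (Theorem 3).
- We show that $\gamma_{\mathcal S}\le0$ fails under weight decay, because a pure-noise modality can erase the only informative encoder. A different penalty restores the inequality up to any fixed error and removes the exponential cost (Propositions 2 and 3).

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 states the results and Section 5 evaluates them on examples. Sections 6 and 7 discuss their scope and conclude. All proofs are in the appendices.

## 2 Related Work

**Theory of Multi-modal Learning.** Statistical and computational advantages of multi-modal data are proved in [1, 6, 7]. On the negative side, [3] proves modality competition for shallow encoders trained on a specific data model, and [4] studies under-trained uni-modal features. For deep linear networks, [5] shows that later fusion prolongs a uni-modal phase of gradient descent, and that overfitting can make this bias permanent. Our results concern global optima of deep nonlinear networks on general distributions, and they are two-sided.

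**Norms of Deep Networks.** It is known that weight decay on $L$ layers induces $\ell_{2/L}$-type penalties in linear and parallel networks [8, 9], and low rank in ReLU networks [10, 11]. The closest work is Jacot's [11]. He shows that at very large depth a rank-one fit of the data is cheaper than the true function, and that exponentially many examples prevent this. That comparison is our starting point, but it does not determine the risk or a sharp threshold. Parkinson et al. [12] study rules that are Pareto optimal in loss and norm, and derive lower bounds from cheap interpolants. We use that argument too. Our uniform convergence lemma adapts the layer peeling of [13, 14] to unpenalized biases.

**Memorization.** Bubeck et al. [15] approximately memorize $m$ nearly orthogonal points with total weight $\tilde O(\sqrt m)$. We need exact memorization of arbitrary separated points at the same cost. We take from them the idea of perturbing a random neuron in a data-dependent direction. We combine it with random Fourier features [16] and a decomposition of the data into spectral scales.

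**Notation.** We write $[K]=\{1,\dots,K\}$ and $\sigma(t)=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letter $C$ denotes absolute constants.

## 3 The Deep Fusion Formulation

An example is a pair $(\mathbf x,y)$ with $\mathbf x=(x^{(1)},\dots,x^{(K)})$ and $y\in[-1,1]$. Each $x^{(k)}$ lies in the unit ball of a Euclidean or separable Hilbert space. The sample $\mathcal S$ consists of $m\ge2$ independent draws from $\mathcal D$. We write $r$ and $\hat r$ for the population and empirical risks under a loss $\ell$.

Let $r^\star(\mathcal M)$ be the infimum of $r$ over all measurable functions of the modalities in $\mathcal M$, and put
$$r_s=\min_{|\mathcal M|\le s}r^\star(\mathcal M).$$
Thus $r_0$ is the risk of the best constant, and no uni-modal predictor has risk below $r_1$.

A *fusion architecture* of depth $T\ge4$ is a directed graph whose vertices lie in layers $0,\dots,T$. The edges in $E_l$ go from layer $l-1$ to layer $l$. Layer $0$ consists of the $K$ modalities. Layers $T-1$ and $T$ have one vertex each, and every vertex has a path to the output vertex in layer $T$.

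A hidden vertex $v$ is a block of at least $(m+1)^2$ units, and it computes
$$z_v=\sigma\Big(\sum_{e=(u,v)}W_ez_u+b_v\Big).$$
The output vertex is one affine unit. We denote the parameters by $\theta$ and the network function by $f_\theta$. Biases are not penalized, and the regularizer is
$$\Omega(\theta)=\frac1T\sum_e\|W_e\|^2 .$$

We call $\theta$ *norm-efficient* if no $\theta'$ has both $\hat r(\theta')\le\hat r(\theta)$ and $\Omega(\theta')<\Omega(\theta)$. Minimum-norm interpolants are norm-efficient. So are least-norm empirical risk minimizers in a norm ball, and minimizers of the weight decay objective
$$F_\lambda(\theta)=\hat r(\theta)+\lambda\,\Omega(\theta),\qquad\lambda>0.$$
Under Assumption 1 below, these minimizers exist by compactness. Indeed, first-layer rows can be projected onto the span of the data. For bounded weights the biases can be taken bounded, since a unit with a very large or very negative bias is affine or zero on the whole domain.

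**Example.** In *late fusion at layer $L$*, with $2\le L<T$, the graph consists of $K$ disjoint branches of $L$ edges that meet in layer $L$, followed by one trunk. The $K$ blocks in layer $L-1$ form the latent representation $g$, and the rest of the network is the head $h$. This is the composite model of [1]. Following that paper, with the Bayes risk as the reference value, we set
$$\eta(g)=\inf_h r(h\circ g)-r^\star([K]),\qquad\gamma_{\mathcal S}(\mathcal M,\mathcal N)=\eta(\hat g_{\mathcal M})-\eta(\hat g_{\mathcal N}).$$
Here $\hat g_{\mathcal M}$ is trained and evaluated with the modalities outside $\mathcal M$ set to zero. The infimum may range over the heads of the architecture or over all measurable heads.

## 4 Main Results

**Assumption 1.** The loss $\ell(t,y)$ takes values in $[0,1]$, is $1$-Lipschitz in $t$, and is unchanged when $t$ is clipped to $[-1,1]$. Also $\ell(y,y)=0$.

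**Assumption 2.** Some modality has dimension at least $d>0$, in the sense that two independent copies $x,x'$ of it satisfy $\mathbb P(\|x-x'\|\le t)=O(t^d)$ as $t\to0$. We write $d=\infty$ if this holds for every finite $d$.

Assumption 1 is in force throughout. With clipped $t$, it covers the squared loss $(t-y)^2/4$. It also covers the ramp loss $(1-ty)/2$ for $y=\pm1$, for which $r^\star$ is the Bayes classification error.

Assumption 2 is used only in statements that involve $d$. It holds if some $d$ coordinates of one modality have a bounded joint density, even if they are pure noise. We assume nothing about how the modalities depend on each other or on the label.

### 4.1 Connection to Fusion Cost

**Definition 1.** For nonnegative edge weights $w$, define the *gain* $\alpha_k$ of modality $k$ and the layer product $\Pi$ by
$$\alpha_k(w)=\sum_{\text{paths from }k\text{ to the output}}\ \prod_{e\in\text{path}}w_e,\qquad\Pi(w)=\prod_{l=1}^T\sum_{e\in E_l}w_e^2 .$$
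The **fusion cost** of $\mathcal M\subseteq[K]$ is
$$V(\mathcal M)=\inf\{\Pi(w):\ \alpha_k(w)\ge1\text{ for all }k\in\mathcal M\}.$$

For a network, $\alpha_k(\theta)$ and $\Pi(\theta)$ refer to the weights $w_e=\|W_e\|$. The fusion cost depends only on the graph.

**Proposition 1.** Let $\mathcal M\ne\emptyset$. If no two members of $\mathcal M$ have a common descendant before layer $L$, then $V(\mathcal M)\ge|\mathcal M|^L$. If all members have a common descendant in layer $L$, then $V(\mathcal M)\le|\mathcal M|^L$.

So late fusion has $V(\mathcal M)=|\mathcal M|^L$. In any architecture, a pair of modalities that first meets in layer $L$ costs exactly $2^L$.

**Theorem 1.** Let $\varepsilon>0$.

**(a)** Suppose that in some modality the training inputs are pairwise at distance at least $\delta\in(0,1]$. Then, in every architecture, every norm-efficient $\theta$ satisfies
$$r(\theta)\ \ge\ \min\Big\{r^\star(\mathcal M):\ V(\mathcal M)\le\frac{CK^2}{\varepsilon^2}\,m\Big(\frac{\ln m}{\delta}\Big)^{10}\Big\}-\varepsilon .$$

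**(b)** There is a constant $G$, depending only on $\mathcal D,\ell,\varepsilon$, with the following property. Take any architecture and any $\mathcal M\neq\emptyset$ with
$$V(\mathcal M)\le\frac{m}{G\,(T^2+\ln m)} .$$
Then there is a norm ball in which, with probability at least $1-1/m$, every empirical risk minimizer has risk at most $r^\star(\mathcal M)+\varepsilon$.

**Remark.** Independent nuisance coordinates do not affect $G$, and $O(\ln m)$ of them can make $\delta$ a constant. The two thresholds for $V(\mathcal M)$ then differ by $T^2$ times logarithms, while $V(\mathcal M)$ can be exponential in $T$.

Part (a) is deterministic, so it allows tuning on the test distribution. Its proof also covers networks whose value of $\Omega$ is within a factor $c$ of a norm-efficient one, with the threshold multiplied by $c^T$. It rests on the following lemma.

**Lemma 1 (memorization).** Let $x_1,\dots,x_m$ lie in the unit ball of a Hilbert space, pairwise at distance at least $\delta\in(0,1]$. For any $t_1,\dots,t_m\in[1,3]$ there is a ReLU network $f$ with four weight matrices and width at most $(m+1)^2$ such that $f(x_i)=t_i$ for all $i$, and
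$$\prod_{l=1}^4\|W_l\|\le\Gamma:=C\sqrt m\,(\ln m/\delta)^5 .$$

The factor $\sqrt m$ is optimal up to logarithms, by Lemma 3 below applied to random labels. This is why the two parts of Theorem 1 meet.

To obtain exact limits, we use the **deep regime**. Here $\mathcal D$ is fixed, the architecture is late fusion, and
$$L\to\infty,\qquad L/T\to\rho\in(0,1],\qquad m^{1/L}\to B\in(1,\infty).$$
Under Assumption 2 we put $\bar B=B^{1+20/d}$, so that $\bar B=B$ when $d=\infty$. "With high probability" means with probability tending to one.

**Corollary 1.** In the deep regime, let $s$ be an integer with $s<B\le\bar B<s+1$. Then the infimum of $r(\theta)$ over all norm-efficient $\theta$ converges in probability to $r_s$.

**Principle:** *with $m$ examples and fusion at layer $L$, a norm-regularized network can use $\lfloor m^{1/L}\rfloor$ modalities. To use $s$ modalities, let them meet before layer $\log_sm$.*

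### 4.2 Exact Limit of Weight Decay

For a minimizer $\hat\theta$ of $F_\lambda$, let $\hat{\mathcal M}$ be the set of branches that contain a nonzero weight. The other encoders are constant, so retraining the head cannot recover their modalities. Define
$$\Phi(\lambda)=\min_{\mathcal M\subseteq[K]}\big\{r^\star(\mathcal M)+\lambda|\mathcal M|^\rho\big\}.\tag{1}$$

**Theorem 2.** Fix $\lambda>0$. In the deep regime, with high probability, every minimizer $\hat\theta$ of $F_\lambda$ satisfies the following.

**(a) Selection.** If $\Phi(\lambda)<\lambda B^\rho$, then $\hat{\mathcal M}$ attains the minimum in (1), and
$$r(\hat\theta)=r^\star(\hat{\mathcal M})+o(1),\qquad\eta(\hat g)=r^\star(\hat{\mathcal M})-r^\star([K])+o(1).$$

**(b) Collapse.** If $\Phi(\lambda)>\lambda\bar B^\rho$ and $\bar B<B+1$, then $|\hat{\mathcal M}|=1$. Moreover,
$$\hat r(\hat\theta)\le\lambda(\bar B^\rho-B^\rho)+o(1),\qquad r(\hat\theta)\ge r_1,\qquad\eta(\hat g)\ge r_1-r_K .$$

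**Remark.** For $d=\infty$, the two cases cover everything except the boundary $\Phi(\lambda)=\lambda B^\rho$. Memorization competes in (1) as if it were a perfectly predictive set of $m^{1/L}$ modalities.

We can now decide when tuned weight decay beats every uni-modal predictor. Suppose that $r_K<r_1$, and define
$$\lambda^\star=\max_{2\le s\le K}\min\Big\{\frac{r_0-r_s}{s^\rho},\ \frac{r_1-r_s}{s^\rho-1}\Big\},\qquad B^\star=\Big(\frac{\Phi(\lambda^\star)}{\lambda^\star}\Big)^{1/\rho}.$$

**Theorem 3.** In the deep regime the following hold.

**(a)** If $B>B^\star$, there are $\lambda,c>0$ such that, with high probability, every minimizer of $F_\lambda$ has risk at most $r_1-c$.

**(b)** If $\bar B<\min(B^\star,B+1)$, then with high probability, simultaneously for all $\lambda>0$, every minimizer of $F_\lambda$ has risk at least $r_1-o(1)$.

**Remark.** For $d=\infty$ the critical sample size is $(B^\star+o(1))^L$. For each $B<B^\star$, part (b) also applies in every sufficiently large finite dimension. The threshold depends on the distribution only through $r_0,\dots,r_K$.

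### 4.3 The Sign of $\gamma_{\mathcal S}$

Under weight decay, an added modality can destroy the representation that was learned without it.

**Proposition 2.** Let $K=2$. Let $x^{(1)}$ take finitely many values, let $x^{(2)}$ be independent of $(x^{(1)},y)$ and satisfy Assumption 2, and suppose that $0<r_1<r_0$. Consider the deep regime with $\bar B<B+1$ and $\bar B^\rho<r_0/(r_0-r_1)$.

For every fixed $\lambda>0$, with high probability, all weights of branch $1$ vanish at every minimizer of $F_\lambda$. If $\lambda<r_0-r_1$, then in probability
$$\gamma_{\mathcal S}(\{1,2\},\{1\})\to r_0-r_1>0 .$$

The limit is the whole predictive value of the data. A penalty on the gains avoids both this failure and the fusion cost. Let $\kappa_m=C\big(T+\sqrt{\ln(Km)}\big)/\sqrt m$, with the constant of Lemma 3.

**Proposition 3.** For every $\varepsilon>0$ there is $G$, depending only on $\mathcal D,\ell,\varepsilon$, such that the following holds in every architecture when $m\ge G(T^2+\ln m)$. With probability at least $1-1/m$, every $\theta$ that minimizes
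$$\hat r(\theta)+\kappa_m\sum_k\alpha_k(\theta)$$
to within $\kappa_m$ has $r(\theta)\le r^\star([K])+\varepsilon$. In late fusion this gives $\gamma_{\mathcal S}([K],\mathcal N)\le\varepsilon$ for every $\mathcal N$.

## 5 Examples

These values come from the formulas above. We report no experiments. In the first two examples, $\rho=1$ and $d=\infty$.

**A Modestly Useful Modality.** Let $K=2$, with Bayes errors $r_0=0.5$, $r_1=0.12$ and $r_2=0.10$. Then $\lambda^\star=0.02$ and $B^\star=7$. To get below $12\%$ error, the best norm constraint needs about $2^L$ examples, and the best weight decay needs about $7^L$.

**Equally Useful Modalities.** Suppose that $r_s$ decreases linearly in $s$, as it does in the synthetic study of [1]. Then $B^\star=Kr_0/(r_0-r_K)$. Even without label noise, weight decay needs about $K^L$ examples to improve on one modality.

**Lateral Connections.** Start from late fusion, and connect every block in layer $1$ to the block of branch $1$ in layer $2$. By Proposition 1, the cost $V([K])$ falls from $K^L$ to at most $K^2$.

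## 6 Discussion

The theorems describe optima of the training objective, which is also the viewpoint of [1]. They show that better optimization alone cannot prevent collapse. They do not say that gradient descent finds these optima. In a related setting, [11] reports that it did not reach the rank-underestimating solutions.

The model has a scalar output, and it has no normalization layers or unpenalized skip connections. These would change the cost of carrying a signal. In finite dimension $d$, the exponent of the threshold is determined only up to a factor $1+20/d$, and we have not optimized the constant $20$.

## 7 Conclusion

For norm-regularized deep ReLU networks, the distribution determines how useful a set of modalities is, and the architecture determines how many examples are needed to use it. When its fusion cost is well above the sample size, memorizing through one modality is cheaper. Connecting the modalities earlier, or penalizing their gains, removes this obstacle.

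# Appendices

## A Proof of Main Results

We use the standard symmetrization, contraction, bounded differences and Efron–Stein inequalities [17]. Write $A(\theta)=\sum_k\alpha_k(\theta)$.

### A.1 Three Lemmas

**Lemma 2.** Every network $\theta$ satisfies the following.

1. $\sum_k\alpha_k^2\le\Pi(\theta)\le\Omega(\theta)^T$. Moreover, $f_\theta$ is computed by some $\theta'$ with $\Omega(\theta')^T=\Pi(\theta)$.
2. Setting $x^{(k)}$ to zero changes $f_\theta$ by at most $\alpha_k$. Hence $r(\theta)\ge r^\star(\mathcal M)-\sum_{k\notin\mathcal M}\alpha_k$ for every $\mathcal M$.
3. If $\alpha_k\ge t>0$ for all $k\in\mathcal M$, then $\Pi(\theta)\ge t^2V(\mathcal M)$.

*Proof.* (1) The vector of gains is the product of the $T$ matrices $(w_e)_{e\in E_l}$, and the Frobenius norm is submultiplicative. The second inequality is AM–GM. By homogeneity of $\sigma$, we may rescale the layers by positive factors with product one, adjusting the biases, without changing $f_\theta$. Equalizing the layer norms gives equality in AM–GM. If $\Pi(\theta)=0$, then $f_\theta$ is constant and needs no weights.

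(2) Changes propagate according to $\|\Delta z_v\|\le\sum_{e=(u,v)}\|W_e\|\,\|\Delta z_u\|$, and $\ell$ is $1$-Lipschitz.

(3) Divide the first-layer weights by $t$ and apply Definition 1. ∎

**Lemma 3.** With probability at least $1-1/m$, every $\theta$ satisfies $|r(\theta)-\hat r(\theta)|\le\kappa_m(1+A(\theta))$.

*Proof.* Let $U_1$ be the convex hull of the functions $\langle a,x^{(k)}\rangle$ with $\|a\|\le1$ and $k\in[K]$. Let $U_{l+1}$ be the convex hull of the functions
$$\pm[\sigma(u+\beta)-\sigma(\beta)],\qquad u\in U_l,\ \beta\in\mathbb R .$$
All these functions are bounded by $1$. Restricting to $|\beta|\le1$ therefore does not change $U_{l+1}$.

Let $A_v$ be the total weight of all paths from the inputs to a vertex $v$ in layer $l$. We claim that the pre-activation of unit $j$ of $v$, minus its value at $\mathbf x=0$, lies in $c_{v,j}U_l$, for a nonnegative vector $c_v$ with $\|c_v\|\le A_v$. In layer $1$, let $c_{v,j}$ be the sum of the norms of the $j$-th rows of the incoming matrices. In later layers, take $c_v=\sum_{e=(u,v)}|W_e|c_u$, with entrywise absolute values. Homogeneity of $\sigma$ gives the membership, and $\|c_v\|\le\sum_e\|W_e\|A_u=A_v$. At the output we obtain
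$$f_\theta-f_\theta(0)\in A(\theta)\,U_T .$$

For independent random signs $\xi_i$, put $\mathfrak R_l=\mathbb E_\xi\sup_{u\in U_l}\sum_i\xi_iu(\mathbf x_i)$. Each $\|\sum_i\xi_ix_i^{(k)}\|$ has mean at most $\sqrt m$, and is sub-Gaussian with variance proxy $m$ by bounded differences. Thus $\mathfrak R_1\le\sqrt m\,(1+\sqrt{2\ln K})$. Next, let
$$Z(\xi)=\sup_{u\in U_l,\,|\beta|\le1}\sum_i\xi_i[\sigma(u(\mathbf x_i)+\beta)-\sigma(\beta)].$$
Contraction gives $\mathbb EZ\le\mathfrak R_l+2\sqrt m$, and Efron–Stein gives $\operatorname{Var}Z\le m$. Therefore
$$\mathfrak R_{l+1}=\mathbb E\max\{Z(\xi),Z(-\xi)\}\le\mathbb EZ+\sqrt{\operatorname{Var}Z}\le\mathfrak R_l+3\sqrt m .$$

Fix $j\in[m]$. After clipping, every network with $A(\theta)\le j$ agrees with some $c+ju$, where $u\in U_T$ and $|c|\le j+1$. This class has Rademacher complexity at most $Cj(T+\sqrt{\ln K})/\sqrt m$. By symmetrization, contraction and bounded differences, $|r-\hat r|\le j\kappa_m$ on the class with probability at least $1-m^{-2}$. Take a union bound over $j$. For $A(\theta)>m$ the claim is trivial. ∎

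**Lemma 4.** For every $\mathcal M\ne\emptyset$ and $\varepsilon>0$ there are a function $f^\circ$ with $r(f^\circ)\le r^\star(\mathcal M)+\varepsilon$ and constants $G_0,n_0$, all independent of the architecture, with the following property. In any architecture of width at least $n_0$, and for any $w$ with $\alpha_k(w)\ge1$ on $\mathcal M$, some network computes $f^\circ$ with
$$\Pi(\theta)\le G_0\Pi(w),\qquad\alpha_k(\theta)\le G_0\alpha_k(w)\quad\text{for all }k.$$
In particular, some network computes $f^\circ$ with $\Omega^T\le2G_0V(\mathcal M)$.

*Proof.* Take a nearly optimal $[-1,1]$-valued predictor based on $\mathcal M$. Approximate it in $L^1(\mathcal D)$ by a function that is constant on the cells of a product of finite partitions. Let $c_k(x^{(k)})\in\{0,\dots,n-1\}$ be the cell index in modality $k$. The number $\sum_{k\in\mathcal M}n^kc_k$ determines the product cell. So the approximant equals $\psi(\sum_kn^kc_k)$ for a continuous piecewise linear function $\psi$.

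One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a compact Euclidean set [18]. They are therefore dense in $L^1$ of each modality. In infinite dimension, first condition on finitely many coordinates and use martingale convergence. Approximate each $n^kc_k$ by such a network $u_k$. Since $\psi$ and $\ell$ are Lipschitz, we may take $f^\circ=\psi(\sum_{k\in\mathcal M}u_k)$.

Up to additive constants, write $u_k=\langle a_k,\sigma(H_kx^{(k)}+b_k)\rangle$ and $\psi(z)=\langle a,\sigma(zq+b)\rangle$. Build the network as follows.

- Each block in layer $1$ reserves a group of units for each $k\in\mathcal M$. An edge $e$ from $k\in\mathcal M$ makes that group compute $w_e\sigma(H_kx^{(k)}+b_k)$. All other first-layer weights and biases vanish.
- An edge $e\in E_2$ has one nonzero row, equal to $w_e\,(a_k/\alpha_k(w))_{k\in\mathcal M}$.
- An edge in layers $3,\dots,T-2$ has one nonzero entry $w_e$. Each block in layers $2,\dots,T-2$ thus carries one scalar. Its bias is chosen so large that $\sigma$ acts as the identity.
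- An edge $e\in E_{T-1}$ has one nonzero column $w_eq$. The last edge, of weight $w_*$, has the row $w_*a$.

Summing over paths, the input to layer $T-1$ is $q\sum_ku_k/w_*$ plus a constant. Suitable biases then give the output $f^\circ$. We have $\|W_e\|=w_e$ outside layers $1,2,T-1,T$. In those four layers, $\|W_e\|\le c\,w_e$ with $c$ depending only on $f^\circ$. This proves the two bounds.

For the last claim, note that $V(\mathcal M)\ge1$. Choose $w$ with $\Pi(w)\le2V(\mathcal M)$ and apply Lemma 2(1). ∎

### A.2 Proof of Proposition 1

For the upper bound, choose one path from each $k\in\mathcal M$ to the common descendant, and one path from there to the output. Put $w_e=1$ on their union and $w_e=0$ elsewhere.

For the lower bound, let $w$ be feasible. Put $n_l=\sum_{e\in E_l}w_e^2$, and let $n_{k,l}$ be the part of this sum over edges reachable from $k$. For $l\le L$, these edge sets are disjoint as $k$ ranges over $\mathcal M$. As in Lemma 2(1),
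$$1\le\alpha_k^2\le\prod_{l\le L}n_{k,l}\prod_{l>L}n_l .$$
Take the geometric mean over $k\in\mathcal M$. For $l\le L$, AM–GM bounds the geometric mean of the $n_{k,l}$ by $n_l/|\mathcal M|$. Hence $1\le|\mathcal M|^{-L}\,\Pi(w)$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

**(a)** Apply Lemma 1 to the separated modality, with targets $y_i+2$. Place the resulting network on the first four edges of a path to the output. Pass its value along the rest of the path with weights $1$, and subtract $2$ at the output. After rescaling by Lemma 2(1), we have a network $\theta_{\rm mem}$ with $\hat r=0$ and $\Omega^T\le\Gamma^2$. Every norm-efficient $\theta$ therefore satisfies
$$\Pi(\theta)\le\Omega(\theta)^T\le\Gamma^2 .\tag{2}$$
Let $\mathcal M=\{k:\alpha_k\ge\varepsilon/K\}$. Lemma 2(3) gives $V(\mathcal M)\le K^2\Gamma^2/\varepsilon^2$, and Lemma 2(2) gives $r(\theta)\ge r^\star(\mathcal M)-\varepsilon$.

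**(b)** Apply Lemma 4 with $\varepsilon/2$, and use the ball $\Omega^T\le2G_0V(\mathcal M)$. For large $G$ the width is at least $n_0$, so the ball contains a network computing $f^\circ$. On this ball, $A(\theta)\le\sqrt{2KG_0V(\mathcal M)}$ by Lemma 2(1). By Lemma 3, every empirical risk minimizer has risk at most
$$r(f^\circ)+2\kappa_m\big(1+\sqrt{2KG_0V(\mathcal M)}\big).$$
The last term is at most $\varepsilon/2$ when $G$ is large. Take the largest $G$ over the finitely many sets $\mathcal M$.

**Corollary 1.** For finite $d$, a union bound over pairs shows that the modality in Assumption 2 is $\delta$-separated with high probability, where $\delta=m^{-2/d}/\ln m$. Then
$$\Gamma^{2/L}\le\bar B+o(1).\tag{3}$$
For $d=\infty$, let a finite $d$ grow slowly with $m$ to obtain (3).

Since $V(\mathcal M)=|\mathcal M|^L$ and $\bar B<s+1$, for large $m$ only sets of size at most $s$ appear in part (a). Since $s<B$ and $T=O(\ln m)$, every nonempty set of size at most $s$ eventually satisfies the condition in part (b). Finally, $\varepsilon$ is arbitrary. ∎

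### A.4 Proof of Theorem 2

In late fusion, put $p_k=\alpha_k^{2/L}$ and $P=\sum_kp_k$.

**Step 1: the penalty.** Let $a_k$ be the product of the norms on branch $k$, and let $v$ be the product on the trunk. Then $\alpha_k=a_kv$. Two applications of AM–GM give
$$\Omega\ \ge\ \frac LT\sum_ka_k^{2/L}+\frac{T-L}T\,v^{2/(T-L)}\ \ge\ P^{L/T}.$$
Equality can be reached without changing the function or the gains. If $P=0$, use a constant network. Otherwise, first zero out each branch with $a_k=0$, absorbing its constant contribution into a bias. Next equalize the norms within each remaining branch and within the trunk. Finally move a common factor between the branches and the trunk.

Hence a minimizer of $F_\lambda$ has $\Omega=P^{L/T}$ and $\hat{\mathcal M}=\{k:\alpha_k>0\}$.

**Step 2: a good event.** We work on an event of probability tending to one on which the following facts hold, with deterministic $o(1)$ terms.

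- **(E1)** Every network is either *tame*, meaning $|r-\hat r|=o(1)$, or has $\max_kp_k\ge B-o(1)$. Indeed, $\kappa_m=O(\ln m/\sqrt m)$, so Lemma 3 gives the first case when $A(\theta)\le\sqrt m/\ln^2m$. Otherwise some gain exceeds $\sqrt m/(K\ln^2m)$.
- **(E2)** For each $\mathcal M$, some network has $\hat r\le r^\star(\mathcal M)+o(1)$ and $\Omega\le|\mathcal M|^\rho+o(1)$. This follows from Lemma 4 and the law of large numbers, letting $\varepsilon$ decrease slowly. For $\mathcal M=\emptyset$, use a constant.
- **(E3)** Under Assumption 2, $\hat r(\theta_{\rm mem})=0$ and $\Omega(\theta_{\rm mem})\le\bar B^\rho+o(1)$. Moreover, every norm-efficient network has $P\le\bar B+o(1)$. This follows from (2), (3) and Step 1.

**Step 3: a surviving branch has $p_k\ge1-o(1)$.** Let $\hat\theta$ minimize $F_\lambda$, and let $k\in\hat{\mathcal M}$. Comparison with a constant gives $\lambda P^{L/T}\le1$, so $P$ is bounded.

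Set the first matrix of branch $k$ to zero and rescale as in Step 1. By Lemma 2(2), the empirical risk increases by at most $\alpha_k=p_k^{L/2}$. Optimality and concavity give
$$p_k^{L/2}\ \ge\ \lambda\big[P^{L/T}-(P-p_k)^{L/T}\big]\ \ge\ \lambda\,\frac LT\,P^{L/T-1}p_k\ \ge\ c\,p_k,$$
where $c>0$ does not depend on $m$. Thus $p_k\ge c^{2/(L-2)}=1-o(1)$.

Consequently, a tame minimizer satisfies
$$F_\lambda(\hat\theta)\ \ge\ r(\hat\theta)+\lambda|\hat{\mathcal M}|^\rho-o(1)\ \ge\ r^\star(\hat{\mathcal M})+\lambda|\hat{\mathcal M}|^\rho-o(1)\ \ge\ \Phi(\lambda)-o(1).\tag{4}$$

**Step 4: part (a).** By (E2), $F_\lambda(\hat\theta)\le\Phi(\lambda)+o(1)$. A network that is not tame has $F_\lambda\ge\lambda B^\rho-o(1)$, so $\hat\theta$ is tame. All inequalities in (4) are therefore tight up to $o(1)$. There are finitely many subsets, so $\hat{\mathcal M}$ attains the minimum in (1) for large $m$, and $r(\hat\theta)=r^\star(\hat{\mathcal M})+o(1)$. The claim about $\eta$ follows from
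$$r^\star(\hat{\mathcal M})\le\inf_hr(h\circ\hat g)\le r(\hat\theta).$$

**Step 5: part (b).** By (E3), $F_\lambda(\hat\theta)\le\lambda\bar B^\rho+o(1)$. So (4) shows that $\hat\theta$ is not tame, and some $p_k\ge B-o(1)$. By Step 3, a second surviving branch would give $P\ge B+1-o(1)$, contrary to (E3). Hence $|\hat{\mathcal M}|=1$, which gives the bounds on $r$ and $\eta$. Finally,
$$\hat r(\hat\theta)=F_\lambda(\hat\theta)-\lambda P^{L/T}\le\lambda(\bar B^\rho-B^\rho)+o(1).\qquad∎$$

### A.5 Proof of Theorem 3

We have $\Phi(\lambda)=\min_{0\le s\le K}(r_s+\lambda s^\rho)$. Hence $\Phi(\lambda)/\lambda$ is continuous and non-increasing. Also $\lambda^\star>0$, and $\lambda\le\lambda^\star$ holds exactly when
$$r_s+\lambda s^\rho\le\min(r_0,\ r_1+\lambda)\quad\text{for some }s\ge2.\tag{5}$$
For $\lambda<\lambda^\star$, the inequality can be taken strict.

**(a)** Choose $\lambda<\lambda^\star$ so close to $\lambda^\star$ that $\Phi(\lambda)<\lambda B^\rho$. By the strict form of (5), every optimal $\mathcal M$ in (1) is nonempty and has $r^\star(\mathcal M)+\lambda\le\Phi(\lambda)<r_1+\lambda$. Now apply Theorem 2(a).

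**(b)** The good event does not depend on $\lambda$. Suppose that the claim fails on it. Then for some $\varepsilon>0$ and along a subsequence, there are samples in the good event, values $\lambda_m>0$, and minimizers $\hat\theta$ of $F_{\lambda_m}$ with $r(\hat\theta)\le r_1-\varepsilon$.

Let $\mathcal M=\{k:\alpha_k\ge1/L\}$ and $s=|\mathcal M|$. Lemma 2(2) gives $r_s\le r(\hat\theta)+K/L$, so $s\ge2$ for large $m$. Each $k\in\mathcal M$ has $p_k\ge L^{-2/L}=1-o(1)$. If $\hat\theta$ were not tame, we would have $P\ge B+1-o(1)$, contrary to (E3). Hence
$$\hat r(\hat\theta)\ge r_s-o(1),\qquad\Omega(\hat\theta)\ge s^\rho-o(1).$$

Since $F_{\lambda_m}(\hat\theta)\le1$, the sequence $\lambda_m$ is bounded. Pass to a subsequence on which $s$ is constant and $\lambda_m\to\lambda\ge0$. Comparison with the networks in (E2) and (E3) gives
$$r_s+\lambda s^\rho\le\min(r_0,\ r_1+\lambda,\ \lambda\bar B^\rho).$$

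If $\lambda>0$, then (5) gives $\lambda\le\lambda^\star$, and so $(B^\star)^\rho\le\Phi(\lambda)/\lambda\le\bar B^\rho$. If $\lambda=0$, then $r_s=0$, so $\Phi(\lambda^\star)\le\lambda^\star s^\rho$ and $B^\star\le s$. In this case $s\le\bar B$ by (E3). Both cases contradict $\bar B<B^\star$. ∎

### A.6 Proof of Proposition 2

Here $r^\star(\{1\})=r^\star(\{1,2\})=r_1$ and $r^\star(\{2\})=r_0$. Since $x^{(1)}$ takes finitely many values, $|r-\hat r|=o(1)$ uniformly over all functions of $x^{(1)}$, with high probability. Add this to the good event.

Suppose that $1\in\hat{\mathcal M}$. If $\hat\theta$ is not tame, then $\hat{\mathcal M}=\{1\}$, as in Step 5 above. So in either case $\hat r(\hat\theta)\ge r_1-o(1)$. Step 3 then gives $F_\lambda(\hat\theta)\ge r_1+\lambda-o(1)$.

On the other hand, $F_\lambda(\hat\theta)\le\min(r_0,\lambda\bar B^\rho)+o(1)$. This minimum is strictly below $r_1+\lambda$. That is clear if $\lambda>r_0-r_1$, and otherwise
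$$\lambda\bar B^\rho<\lambda+\frac{\lambda r_1}{r_0-r_1}\le\lambda+r_1 .$$
So branch $1$ vanishes, and $\eta(\hat g_{\{1,2\}})=r_0-r_1$.

Now train on modality $1$ alone, with $\lambda<r_0-r_1$. The optimal value is at most $r_1+\lambda+o(1)$, which is below $r_0$, so the minimizer is not constant. Step 3 gives $\Omega\ge1-o(1)$, and hence $\hat r\le r_1+o(1)$. Uniform convergence now gives $\eta(\hat g_{\{1\}})=o(1)$. ∎

### A.7 Proof of Proposition 3

Let each non-output vertex choose one outgoing edge, and let $w$ be the indicator of the chosen edges. Then every $\alpha_k(w)=1$. Lemma 4 gives $\theta^\circ$ with $r(\theta^\circ)\le r^\star([K])+\varepsilon/2$ and $A(\theta^\circ)\le KG_0$. On the event of Lemma 3,
$$r(\theta)\le\hat r(\theta)+\kappa_m(1+A(\theta))\le\hat r(\theta^\circ)+\kappa_m(2+A(\theta^\circ))\le r(\theta^\circ)+\kappa_m(3+2KG_0).$$
The last term is at most $\varepsilon/2$ for large $G$. In late fusion it follows that $\eta(\hat g_{[K]})\le\varepsilon$, while $\eta(\hat g_{\mathcal N})\ge0$. ∎

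## B Proof of the Memorization Lemma

We work in the span of the points, which has dimension at most $m$. Write $\|w\|_X=\max_i|\langle w,x_i\rangle|$. For a function $F$ on the $m$ points, define
$$\|F\|_*=\inf\Big\{\sum_n|a_n|\,\|w_n\|:\ F(x_i)=c+\sum_na_n\sigma(\langle w_n,x_i\rangle+\beta_n)\text{ for all }i\Big\},$$
where the sums are finite. By (6) below, this is a finite seminorm on $\mathbb R^m$, so it obeys Jensen's inequality. By Carathéodory's theorem, any representation can be reduced to $m+1$ units without increasing its cost.

**Step 1: three estimates.** For all $F$, all vectors $w,v$ and all phases $\phi$,
$$\|F\|_*\le8m^4\|F\|_\infty/\delta,\tag{6}$$
$$\|\cos(\langle w,\cdot\rangle+\phi)\|_*\le(1+2\|w\|_X)\|w\|,\tag{7}$$
$$\|\cos(\langle w,\cdot\rangle+\phi)\,\langle v,\cdot\rangle\|_*\le C(1+\|w\|_X)\big(\|w\|\,\|v\|_X+\|v\|\big).\tag{8}$$

For (6), take a standard Gaussian vector $w$. The probability that two of the numbers $\langle w,x_i\rangle$ are within $\delta/m^2$ is less than $1/2$. The probability that $\|w\|>2\sqrt m$ is at most $1/4$. Fix $w$ avoiding both events, and interpolate $F$ piecewise linearly along $w$. There are at most $m$ changes of slope, each at most $4m^2\|F\|_\infty/\delta$.

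For (7), put $b=\|w\|_X$ and $\psi(u)=\cos(u+\phi)$. On $[-b,b]$, use Taylor's formula
$$\psi(u)=\psi(-b)+\psi'(-b)\,\sigma(u+b)+\int_{-b}^b\psi''(\beta)\,\sigma(u-\beta)\,d\beta .$$

For (8), we may assume $\|v\|_X=1$ by homogeneity. Fix a smooth, odd, compactly supported function that equals $z$ on $[-1,1]$. Fourier inversion gives $z=\int_0^\infty\nu(t)\sin(tz)\,dt$ for $|z|\le1$, with $\nu$ rapidly decreasing. On the data, the function in (8) therefore equals
$$\frac12\int_0^\infty\nu(t)\big[\sin(\langle w+tv,\cdot\rangle+\phi)-\sin(\langle w-tv,\cdot\rangle+\phi)\big]\,dt .$$
By (7), its seminorm is at most $\int_0^\infty|\nu(t)|(1+2\|w\|_X+2t)(\|w\|+t\|v\|)\,dt$. This proves (8).

**Step 2: spectral scales.** Let $\Sigma=\frac1m\sum_ix_ix_i^\top$, which has trace at most $1$. Let $J=\lceil\log_2(m+1)\rceil$. For $0\le j\le J$, let $R_j$ be the projection onto the top $2^j-1$ eigenvectors of $\Sigma$, or onto all of them if there are fewer. Put $Q_j=\mathrm{Id}-R_j$. Then $Q_0=\mathrm{Id}$, $Q_J=0$, and $Q_j\Sigma Q_j$ has operator norm at most $2^{-j}$. Define
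$$I_j=\{i:\|Q_jx_i\|\le\delta/4\}.$$
These sets increase with $j$, with $|I_0|\le1$ and $I_J=[m]$. The points $R_jx_i$ for $i\in I_j$ are pairwise at distance at least $\delta/2$.

**Step 3: one scale, up to signs.** Put $H=12/\delta$. We claim that for each $j\ge1$ there is a function $F_j$ on the data such that
$$|F_j(x_i)|=t_i\ \text{ on }I_j\setminus I_{j-1},\qquad F_j(x_i)=0\ \text{ on }I_{j-1},\qquad\|F_j\|_\infty\le H,\tag{9}$$
$$\|F_j\|_*\le C\sqrt m\,(\ln m)^2/\delta^4 .\tag{10}$$

In this step, sums over $i$ range over $I_j\setminus I_{j-1}$. For these indices put
$$u_i=\frac{t_i\,Q_{j-1}x_i}{\|Q_{j-1}x_i\|^2}.$$
Since $\|Q_{j-1}x_i\|>\delta/4$, we have $\langle u_i,x_i\rangle=t_i$ and $\|u_i\|\le H$. Moreover, for every $\|x\|\le1$,
$$\sum_i\langle u_i,x\rangle^2\le(48/\delta^2)^2\,m\,2^{1-j}.\tag{11}$$
Let $\tau^2=160\ln m/\delta^2$. For signs $\xi_i$, define
$$\tilde F(x)=\sum_i\xi_i\exp\big(-\tfrac12\tau^2\|R_j(x-x_i)\|^2\big)\,\langle u_i,x\rangle .$$

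At a data point $x_l$, at most one index $i$ in this sum has $\|R_j(x_l-x_i)\|<\delta/4$. If $l\in I_j$, that index can only be $l$. Define $F_j(x_l)$ by keeping only this term, and set $F_j(x_l)=0$ if there is none. Then (9) holds. Each discarded term is at most $Hm^{-5}$ in absolute value. Hence (6) gives $\|F_j-\tilde F\|_*\le96/\delta^2$.

It remains to choose the signs. Let $w\sim N(0,\tau^2R_j)$, and let $\phi$ be independent and uniform on $[0,2\pi]$. Then
$$\tilde F(x)=2\,\mathbb E_{w,\phi}\big[\cos(\langle w,x\rangle+\phi)\,\langle v,x\rangle\big],\qquad v=\sum_i\xi_i\cos(\langle w,x_i\rangle+\phi)\,u_i .$$
Take the signs independent and uniform. For fixed $w$ and $\phi$, we have $\mathbb E_\xi\|v\|\le H\sqrt m$. By (11) and the sub-Gaussian maximal inequality,
$$\mathbb E_\xi\|v\|_X\le C\delta^{-2}\sqrt{m\ln m}\;2^{-j/2}.$$
Also $\mathbb E\|w\|^2\le\tau^22^j$ and $\mathbb E\|w\|_X^2\le C\tau^2\ln m$. When these bounds are inserted in (8), the factors $2^{j/2}$ and $2^{-j/2}$ cancel, which removes the dependence on dimension. Jensen's inequality and Cauchy–Schwarz give
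$$\mathbb E_\xi\|\tilde F\|_*\le C\tau\sqrt{\ln m}\,\Big(\tau\delta^{-2}\sqrt{m\ln m}+H\sqrt m\Big)\le C\sqrt m\,(\ln m)^2/\delta^4 .$$
Some choice of signs therefore satisfies (10).

**Step 4: combining the scales.** Let $F_0$ be the constant $t_i$ if $I_0=\{i\}$, and let $F_0=0$ if $I_0=\emptyset$. Put $I_{-1}=\emptyset$ and define
$$f=\sum_{j=0}^J\sigma\Big(|F_j|-H\sum_{j'>j}|F_{j'}|\Big).$$
Let $i\in I_j\setminus I_{j-1}$. By (9), $F_{j'}(x_i)=0$ for all $j'>j$. So at $x_i$ the terms after the $j$-th vanish, and the $j$-th term equals $t_i$. Each earlier term has argument at most $H-Ht_i\le0$. Hence $f(x_i)=t_i$.

To realize $f$, represent each of $F_1,\dots,F_J$ with at most $m+1$ units. By (10), the total cost can be taken to be $Z\le CJ\sqrt m(\ln m)^2/\delta^4$. Rescale each unit so that $|a_n|=\|w_n\|$.

The first layer holds all these units. The second computes $\sigma(F_j)$ and $\sigma(-F_j)$, whose sum is $|F_j|$. The third computes the $J+1$ terms of $f$, and the fourth adds them. All widths are at most $(m+1)^2$, and
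$$\prod_{l=1}^4\|W_l\|\le\sqrt Z\cdot\sqrt{2Z}\cdot\sqrt2\,(J+1)H\cdot\sqrt{J+1}\le C\sqrt m\,(\ln m/\delta)^5 .\qquad∎$$
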